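# Gaussian kernel mean matching: sharp rates and limit law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel mean matching (KMM) corrects covariate shift by choosing weights in $[0,B]$ that bring the training sample close to the test sample in a kernel distance. For the Gaussian kernel and a regression function of finite smoothness $\beta$, the best known error bound is a negative power of $\log n$. We determine whether the method is really this slow. For densities bounded above and below on a convex body in $\mathbb R^d$, its worst-case imbalance is, up to logarithms, $n^{-\beta/(2d)}$ on polytopes and $n^{-\beta/(d+1)}$ on smooth bodies. Finite smoothness therefore suffices for the rate $n^{-1/2}$, with a fixed bandwidth. For Gaussian covariates a logarithmic rate does occur, even without any shift. In the convex case we also find the limit law: all but a vanishing fraction of the weights equal $0$ or $B$, and the variance is the largest that the constraint allows. An exponentially small ridge penalty makes the estimator efficient.

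## 1 Introduction

### 1.1 Motivation

Under covariate shift one observes labelled points with covariate law $P$ and unlabelled points with covariate law $Q$. The regression function $f$ is the same for both, and the goal is to estimate the test mean $\theta=\int f\,dQ$. Kernel mean matching (Huang et al., 2007; Gretton et al., 2009) is a standard method for this task, and it is usually run with the Gaussian kernel.

Yu and Szepesvári (2012) proved that KMM has error $O(n^{-1/2})$ when $f$ lies in the reproducing kernel Hilbert space (RKHS). For the Gaussian kernel this requires $f$ to be analytic. For Sobolev functions they obtained only a logarithmic bound, which they presented as a warning against this kernel. They gave no lower bound, and asked whether the parametric rate can hold outside the RKHS.

We show that for the Gaussian kernel the answer depends on the edge of the covariate distribution. In the table, the imbalance is the largest difference between the weighted training mean and the test sample mean over a Hölder ball of order $\beta$.

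| Covariates | Imbalance | Error $O(n^{-1/2})$ |
|---|---|---|
| Densities $\asymp1$ on a smooth convex body | $n^{-\beta/(d+1)}$, up to logarithms | holds for $\beta>(d+1)/2$ |
| Densities $\asymp1$ on a polytope | $n^{-\beta/(2d)}$, up to logarithms | holds for $\beta>d$ |
| $P=Q=\mathcal N(0,I_d)$ | at least a power of $1/\log n$ | fails for some $f$, for every $\beta$ |

The upper bounds are in Section 2, the lower bounds in Section 3 and the limit law in Section 4. Section 5 treats penalized weights and other analytic kernels.

### 1.2 Relationship with the literature

#### 1.2.1 Kernel mean matching and balancing weights

Yu and Szepesvári (2012) bound the optimal kernel distance by its value at the true density ratio, which is of order $n^{-1/2}$. We show that the optimum can be smaller than $\exp(-n^c)$. To our knowledge, no polynomial rate was known for fixed-bandwidth Gaussian KMM under finite smoothness.

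Li, Lam and Prusty (2020) obtain better exponents by adding a regression step, under a source condition that forces infinite smoothness for the Gaussian kernel. The kernel guarantees of Hirshberg, Maleki and Zubizarreta (2019), Huling and Mak (2024) and Adil and Błasiok (2025) reach the parametric rate when $f$ is in the space of the kernel. Chan, Yam and Zhang (2016) obtain efficiency by explicitly balancing a growing basis.

#### 1.2.2 Positive quadrature and polynomial inequalities

Several ingredients are classical. Positive quadrature rules are derived from sampling inequalities by duality in Mhaskar, Narcowich and Ward (2001); see Hayakawa, Oberhauser and Lyons (2022) for kernel quadrature. Our use of the contraction principle to discretize an $L^1$ norm follows Talagrand (1990). The link between Gaussian kernels and polynomial approximation is used by Ghosal and van der Vaart (2001) and Belkin (2018).

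On an interval, degree $\sqrt n$ is a known stability limit for equispaced nodes (Platte, Trefethen and Kuijlaars, 2011). Two-valued extremal densities appear in the Markov moment problem (Krein and Nudelman, 1977). We show that both phenomena govern the KMM minimizer, although its definition involves no polynomial degree.

## 2 Polynomial rate of convergence

### 2.1 Notations

Let $(X_i,Y_i)_{i\le n}$ be i.i.d. with $X_i\sim P$ on $\mathbb R^d$ and $Y_i\in[0,1]$. Let $(Z_j)_{j\le m}$ be an independent i.i.d. sample from $Q$, and put $N=\min(n,m)$. The conditional mean and variance of $Y$ given $X=x$ are $f(x)$ and $v(x)$. We write
$$Q\varphi=\int\varphi\,dQ,\qquad Q_m\varphi=\frac1m\sum_j\varphi(Z_j),\qquad P_n(w\varphi)=\frac1n\sum_iw_i\varphi(X_i).$$
The following hypothesis holds throughout.

**(H1)** $P$ has a density, and $\rho=dQ/dP$ satisfies $\rho\le B_0$ for a constant $B_0<B$.

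By rescaling, any fixed bandwidth reduces to $K(x,y)=e^{-|x-y|^2/2}$. Let $\mathcal H$ be the RKHS of $K$, and for a signed measure $\sigma$ let $\|\sigma\|^2=\iint K\,d\sigma\,d\sigma$. As in Yu and Szepesvári (2012), KMM is defined by
$$\sigma_w=\frac1n\sum_iw_i\delta_{X_i}-\frac1m\sum_j\delta_{Z_j},\qquad \hat w=\operatorname*{argmin}_{w\in[0,B]^n}\|\sigma_w\|^2,\qquad\hat\theta=\frac1n\sum_i\hat w_iY_i. \tag{1}$$
The minimizer is almost surely unique, because $K$ is strictly positive definite. Put $\hat\sigma=\sigma_{\hat w}$. Its total variation is at most $B+1$, and
$$\hat\theta-\theta=\frac1n\sum_i\hat w_i\big(Y_i-f(X_i)\big)+\int f\,d\hat\sigma+(Q_m-Q)f. \tag{2}$$

Let $\|\cdot\|_\beta$ be the norm of the Hölder space $C^\beta(\mathbb R^d)$, with the Lipschitz convention for integer $\beta$. The **imbalance** of $\sigma$ is
$$I_\beta(\sigma)=\sup_{\|\varphi\|_\beta\le1}\Big|\int\varphi\,d\sigma\Big|.$$
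We denote by $\Pi_L$ the polynomials of total degree at most $L$. Positive constants $c,C$ may change from line to line and never depend on sample sizes or degrees.

### 2.2 Resolution

Since $w=0$ is admissible, $\|\hat\sigma\|\le1$. It is convenient to express this optimal value as a degree.

**Definition 1 (resolution).** The resolution is the number $\hat k\in[1,\infty]$ such that $\|\hat\sigma\|^2=\hat k^{-\hat k/4}$.

**Lemma 2.** Let $R\ge1$ and let $\sigma$ be a signed measure on $\{|x|\le R\}$ with total variation at most $B+1$.

1. If $\sigma$ annihilates $\Pi_L$ and $L\ge L_0(R,B)$, then $\|\sigma\|^2\le L^{-L/4}$.
2. If $\|\sigma\|^2\le2k^{-k/4}$ for some $k\ge1$, then $I_\beta(\sigma)\le C(d,\beta,R,B)\,k^{-\beta}$.

*Proof.* See Section B.1. ∎

It remains to find how many moments of the test sample can be reproduced by admissible weights.

### 2.3 Matching moments with bounded weights

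We use the following hypothesis.

**(H2)** $P$ has bounded support and $Q$ is supported on a convex body $\Omega$. For some $C_0$ and $\kappa\ge1$,
$$\sup_\Omega\pi^2\le C_0L^\kappa\,Q\pi^2\qquad\text{for all }L\ge1,\ \pi\in\Pi_L. \tag{3}$$

The next two cases are known (see Ditzian and Prymak, 2016).

**Lemma 3.** If $Q$ has a density bounded away from zero on $\Omega$, then (3) holds with $\kappa=2d$. If in addition $\partial\Omega$ is $C^2$, it holds with $\kappa=d+1$.

*Proof.* See Section B.2. ∎

**Lemma 4.** Assume (H2) and let $\eta\in(0,1]$. With probability at least $1-CL^{2d}\exp(-c\eta^2N/L^\kappa)$, there are weights $0\le w_i\le(1+\eta)\rho(X_i)$ such that $\sigma_w$ annihilates $\Pi_L$.

*Proof.* See Section B.3. ∎

### 2.4 Rate of the estimator

**Proposition 5 (polynomial rate).** Assume (H2), and let $\beta>0$ and $N$ be large enough.

1. With probability at least $1-1/N$,
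$$\hat k\ge c\,(N/\log N)^{1/\kappa}\qquad\text{and}\qquad I_\beta(\hat\sigma)\le C\,(\log N/N)^{\beta/\kappa}.$$
2. If $f\in C^\beta$, then with probability at least $1-\delta-1/N$,
$$|\hat\theta-\theta|\le C\|f\|_\beta\Big(\frac{\log N}N\Big)^{\beta/\kappa}+(B+1)\sqrt{\frac{\log(4/\delta)}{2N}}.$$
3. If $P$ has a bounded density and $f$ belongs to the Sobolev space $H^\beta(\mathbb R^d)$, then $\int f\,d\hat\sigma=O_P\big((\log N/N)^{\beta/\kappa}\big)$.

In cases 2 and 3, $\hat\theta-\theta=O_P(N^{-1/2})$ whenever $\beta>\kappa/2$.

*Proof.* See Section B.4. ∎

The estimator uses neither $\beta$ nor $\kappa$, and $\rho$ need not be continuous.

**Remark 6 (normalization).** Huang et al. (2007) add the constraint $|P_nw-1|\le\epsilon$. Item 1 applied to $\varphi=1$, with $\beta$ large, shows that $\hat w$ satisfies it with probability tending to one if $\epsilon$ is at least a fixed negative power of $N$. Results proved under (H2) thus apply to their version too.

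**Remark 7 (numerical precision).** The bounds on the imbalance and the error remain valid if (1) is solved to additive accuracy $L^{-L/4}$, with $L$ as in Section B.4. This means $O(N^{1/\kappa}\log N)$ correct digits. The requirement is polynomial in $N$, but fixed machine precision does not meet it.

## 3 Structure of the optimal weights and lower bounds

From now on we assume $n/m\to\tau\in(0,\infty)$.

### 3.1 The extreme test point limits the resolution

**Lemma 8.** Suppose all the $X_i$ and $Z_j$ lie in $\{|x|\le R\}$, with $R\ge1$. Let $\ell$ be a linear form of norm one, and let $Z_*$ be a test point minimizing $\ell$. Let $J$ be the number of training points with $\ell(X_i)<\ell(Z_*)$. Suppose that $|\ell(x)-\ell(Z_*)|\ge\gamma$ for every other data point $x$, where $0<\gamma\le1$. Then
$$\hat k\le C(B)\sqrt{R/\gamma}\,\Big(R^2+(J+1)\log\frac{2Rm}\gamma\Big).$$

*Proof.* See Section B.5. ∎

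### 3.2 The weights follow the sign of a polynomial

The preceding obstruction comes from the edge of the sample. The next two lemmas show that it affects the weights in the interior.

**Lemma 9.** For every cube $S$ there is $k_0=k_0(S,B)$ with the following property. Suppose the data lie in $\{|x|\le R\}$, with $R\ge1$. Let $k\ge\max(\hat k,R^8,k_0)$ be an integer and put $\delta_k=k^{-k/4}$. Then there is $F\in\Pi_k$ with $\sup_S|F|=1$ such that, for all $X_i\in S$,
$$F(X_i)>\delta_k\ \Rightarrow\ \hat w_i=0,\qquad F(X_i)<-\delta_k\ \Rightarrow\ \hat w_i=B.$$
The set $E=\{x\in S:|F(x)|\le\delta_k\}$ has volume at most $4d|S|k^{-1/4}$.

*Proof.* See Section B.6. ∎

Fix a nonzero smooth function $0\le\psi\le1$ with compact support in $(0,1)^d$. For a cubic cell $A$, let $\psi_A$ be its copy rescaled to $A$.

**Lemma 10.** Let $S$ be a cube on which the density of $Q$ is bounded away from zero. Let $R_n\ge1$, and let $k_n\ge R_n^8$ be integers with $k_n\to\infty$ and $k_n^d\log n=o(n)$. Suppose that, with probability tending to one, the data lie in $\{|x|\le R_n\}$ and $\hat k\le k_n$.

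Then there is a deterministic dyadic partition of $S$ into cells of side $h\asymp1/k_n$ such that, with probability tending to one, at least half of the cells $A$ satisfy
$$\Big|\int\psi_A\,d\hat\sigma\Big|\ge ch^d\qquad\text{and}\qquad|P_n(\hat w\psi_A)-Q\psi_A|\ge ch^d. \tag{4}$$
On this event $I_\beta(\hat\sigma)\ge ck_n^{-\beta}$.

*Proof.* See Section B.7. ∎

### 3.3 Sharpness of the exponent

The next hypothesis implies (H2), by Lemma 3.

**(H3)** $P$ and $Q$ are supported on a convex body $\Omega$, where their densities are bounded above and away from zero. Either $\Omega$ is a polytope and $\kappa=2d$, or $\partial\Omega$ is $C^2$ and $\kappa=d+1$.

**Proposition 11 (exact exponent).** Assume (H3). For every $\beta>0$, with probability tending to one,
$$c\,n^{-\beta/\kappa}(\log n)^{-2\beta}\le I_\beta(\hat\sigma)\le C\,n^{-\beta/\kappa}(\log n)^{\beta/\kappa}.$$

*Proof.* See Section B.8. ∎

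### 3.4 Logarithmic rate for thin tails

Some hypothesis on the covariates is necessary. The second example below satisfies all the assumptions of Yu and Szepesvári (2012), so their logarithmic bound cannot be replaced by a polynomial one in general.

**Proposition 12 (logarithmic lower bound).** Let $B>1$ and $\beta>0$. Let $P=Q$ be one of the following laws:

1. $\mathcal N(0,I_d)$;
2. the product law on $[0,1]^d$ whose first coordinate has distribution function $e^{1-1/t}$ and whose other coordinates are uniform.

Then $I_\beta(\hat\sigma)\ge c(\log n)^{-5\beta}$ with probability tending to one. Moreover, there is a fixed $f\in C^\beta$ with values in $[0,1]$ such that, for noiseless labels $Y=f(X)$ and along a subsequence of sample sizes,
$$\mathbb P\Big(|\hat\theta-\theta|\ge(\log n)^{-5(\beta+d)-1}\Big)\to1.$$

*Proof.* See Section B.9. ∎

In both examples the unweighted mean of the labels has error $O_P(n^{-1/2})$.

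## 4 Limit law of the weights and of the estimator

**Proposition 13 (two-valued weights and central limit theorem).** Assume (H3).

1. The proportions of weights equal to $B$ and to $0$ converge in probability to $1/B$ and $1-1/B$.
2. For every bounded measurable $\varphi$, $P_n(\hat w\varphi)\to Q\varphi$ and $P_n(\hat w^2\varphi)\to B\,Q\varphi$ in probability. In particular $P_n(\hat w-\rho)^2\to B-Q\rho>0$.
3. If $f$ belongs to $C^\beta$ or $H^\beta$ with $\beta>\kappa/2$, then
$$\sqrt n\,(\hat\theta-\theta)\ \Rightarrow\ \mathcal N\big(0,\ B\,Qv+\tau\operatorname{Var}_Qf\big).$$

*Proof.* See Section B.10. ∎

**Remark 14.** The semiparametric efficiency bound is $Q(\rho v)+\tau\operatorname{Var}_Qf$ (Hahn, 1998). At the other extreme, all weights in $[0,B]$ satisfy $P_n(w^2v)\le B\,P_n(wv)$. Gaussian KMM therefore has the largest noise variance possible for weights that balance $v$. With no shift and the customary choice $B=1000$, this part of the asymptotic variance is $1000$ times that of the unweighted mean.

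## 5 Further theoretical results

### 5.1 Efficiency with an exponentially small penalty

**Proposition 15 (efficient variant).** Assume (H2), fix $0<a<1/\kappa$ and put $\lambda=\exp(-n^a)$. Let $w^\lambda$ minimize $\|\sigma_w\|^2+\lambda P_nw^2$ over $[0,B]^n$. Then $P_n(w^\lambda-\rho)^2\to0$ in probability. If $f\in C^\beta$ with $\beta>1/(2a)$, the corresponding estimator satisfies
$$\sqrt n\,(\hat\theta^\lambda-\theta)\ \Rightarrow\ \mathcal N\big(0,\ Q(\rho v)+\tau\operatorname{Var}_Qf\big).$$

*Proof.* See Section B.11. ∎

### 5.2 Other analytic kernels

The logarithmic bound of Yu and Szepesvári also concerns inverse multiquadrics. These are scale mixtures of Gaussians (Schoenberg, 1938). The Huber-energy distances have a similar decomposition (Turinici, 2022).

**Proposition 16 (Gaussian scale mixtures).** Assume (H2) and let $b>0$. Replace $K$ in (1) by one of the following:

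1. $(b^2+|x-y|^2)^{-\alpha}$, with $\alpha>0$;
2. $-(b^2+|x-y|^2)^{-\alpha}$, with $-1<\alpha<0$, under the additional constraint $P_nw=1$.

Then the bounds on $I_\beta(\hat\sigma)$ and $|\hat\theta-\theta|$ in items 1 and 2 of Proposition 5 still hold.

*Proof.* See Section B.12. ∎

## 6 Conclusions

Gaussian KMM behaves like moment matching up to a degree set by the extreme sample points. This degree is a power of $n$ on regular convex domains, which gives parametric rates under finite smoothness. It is at most a power of $\log n$ in our thin-tailed examples. On regular domains the weights essentially select a subsample of size $n/B$, and they do not converge to the density ratio.

The exponents are sharp for the worst-case imbalance, and we do not claim that they are sharp for each fixed $f$. The powers of the logarithms have not been optimized.

## A Appendix: polynomials, the Gaussian RKHS and empirical processes

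We use the following standard facts. The $\varepsilon_i$ are independent uniform signs.

**(F1) Gaussian RKHS** (Steinwart et al., 2006). The functions $x^\nu e^{-|x|^2/2}/\sqrt{\nu!}$ form an orthonormal basis of $\mathcal H$. Thus $\pi=\sum_\nu a_\nu x^\nu\in\Pi_k$ satisfies $\|\pi e^{-|x|^2/2}\|_{\mathcal H}\le\sqrt{k!}\sum_\nu|a_\nu|$. The norm is rotation invariant, and $|\int u\,d\sigma|\le\|u\|_{\mathcal H}\|\sigma\|$.

**(F2) Chebyshev polynomials.** The absolute values of the coefficients of $T_k$ sum to at most $3^k$. Expanding in products of these polynomials gives $\sum_\nu|a_\nu|\le C_d^k\sup_{[-1,1]^d}|\pi|$ for $\pi\in\Pi_k$. For $0\le s\le1$ we have $T_k(1+s)\ge\frac12e^{k\sqrt s/2}$. A univariate polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|t|)^k$ at any $|t|\ge1$.

**(F3) Jackson inequalities** (Timan, 1963; Canuto and Quarteroni, 1982). On a cube, the uniform distance from $\varphi$ to $\Pi_k$ is at most $Ck^{-\beta}\|\varphi\|_{C^\beta}$. The $L^2$ distance is at most $Ck^{-\beta}\|\varphi\|_{H^\beta}$.

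**(F4) Markov inequality** (Wilhelmsen, 1974). On a convex body $\Omega$, $\sup|\nabla\pi|\le C_\Omega k^2\sup|\pi|$ for $\pi\in\Pi_k$.

**(F5) Remez inequality** (Brudnyi and Ganzburg, 1973). If $S$ is a convex body, $E\subset S$ has positive volume and $\pi\in\Pi_k$, then $\sup_S|\pi|\le(4d|S|/|E|)^k\sup_E|\pi|$.

**(F6) Tubes** (Wongkew, 1993). Let $V$ be the set of zeros in a cube $S$ of a nonzero polynomial of degree at most $k$. The $h$-neighbourhood of $V$ has volume at most $C_S\sum_{j=1}^d(kh)^j$.

**(F7) Symmetrization and contraction** (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Let $\Phi$ be convex and nondecreasing, and let $\chi$ be $1$-Lipschitz with $\chi(0)=0$. For a class of functions $g$,
$$\mathbb E\,\Phi\Big(\sup_g|(P_n-P)(\chi\circ g)|\Big)\le\mathbb E\,\Phi\Big(4\sup_g\Big|\frac1n\sum_i\varepsilon_ig(X_i)\Big|\Big).$$

**(F8) VC bound** (van der Vaart and Wellner, 1996). If $g$ ranges over a vector space of dimension $D$, then $\mathbb E\sup_g|(P_n-P)\{g\le0\}|\le C\sqrt{D/n}$.

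**(F9) Anti-concentration** (Erdős, 1945). If at least $M$ of the real numbers $b_i$ satisfy $|b_i|\ge b>0$, then $\mathbb P(|t+\sum_i\varepsilon_ib_i|<b)\le M^{-1/2}$ for every $t$.

## B Proofs

### B.1 Proof of Lemma 2

**Item 1.** Put $G_t(\sigma)=\iint e^{-t|x-y|^2}d\sigma\,d\sigma$. For $j\le L$, each monomial of $|x-y|^{2j}$ has degree at most $L$ in $x$ or in $y$. It therefore integrates to zero. Taylor's formula for $e^{-s}$, $s\ge0$, gives
$$G_t(\sigma)\le(B+1)^2\min\Big\{1,\ \frac{(4R^2t)^{L+1}}{(L+1)!}\Big\}. \tag{5}$$
At $t=1/2$ this is at most $L^{-L/4}$ for large $L$.

**Item 2.** Since $I_\beta(\sigma)\le B+1$, we may suppose $k$ large. Let $j=\lfloor k/16\rfloor$ and $\|\varphi\|_\beta\le1$. Apply (F3) to $\varphi e^{|x|^2/2}$ on $[-R,R]^d$, obtaining $\pi\in\Pi_j$.

The function $u=\pi e^{-|x|^2/2}$ is within $Ck^{-\beta}$ of $\varphi$ on this cube, and $|\pi|\le C$ there. By (F1) and (F2), $\|u\|_{\mathcal H}\le C^j\sqrt{j!}\le k^{k/16}$. Hence
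$$\Big|\int\varphi\,d\sigma\Big|\le C(B+1)k^{-\beta}+\sqrt2\,k^{k/16}k^{-k/8}\le Ck^{-\beta}.\qquad∎$$

### B.2 Proof of Lemma 3

Let $x_0$ maximize $|\pi|$ on $\Omega$. By (F4), $|\pi|\ge|\pi(x_0)|/2$ on $x_0+cL^{-2}(\Omega-x_0)$. This subset of $\Omega$ has volume of order $L^{-2d}$, which proves the first claim. It also proves the second when $d=1$.

If $\partial\Omega$ is $C^2$, every point of $\Omega$ lies on the boundary of a ball of fixed radius contained in $\Omega$. It suffices to treat a boundary point $e$ of the unit ball. The one-dimensional case gives
$$\pi(e)^2\le CL^2\int_{1/2}^1\pi(te)^2dt.$$
The restrictions of $\Pi_L$ to a sphere form a rotation-invariant space of dimension at most $CL^{d-1}$. Its reproducing kernel for the uniform law equals this dimension on the diagonal. Thus $\pi(te)^2$ is at most $CL^{d-1}$ times the mean of $\pi^2$ on $\{|x|=t\}$. Integrating in $t$ gives the claim. ∎

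### B.3 Proof of Lemma 4

The functionals $\pi\mapsto P_n(w\pi)$ on $\Pi_L$, with $0\le w_i\le(1+\eta)\rho(X_i)$, form a compact convex set. Its support function is $(1+\eta)P_n(\rho\pi_+)$. By separation, it contains $Q_m$ provided that
$$Q_m\pi\le(1+\eta)P_n(\rho\pi_+)\qquad\text{for all }\pi\in\Pi_L. \tag{6}$$
At the population level,
$$(1+\eta)Q\pi_+-Q\pi=\eta Q\pi_++Q\pi_-\ge\eta Q|\pi|.$$
So (6) holds if both of the following quantities are at most $\eta/3$:
$$D_1=\sup_{Q|\pi|\le1}|P_n(\rho\pi_+)-Q\pi_+|,\qquad D_2=\sup_{Q|\pi|\le1}|Q_m\pi-Q\pi|.$$

Let $\Gamma$ be the reproducing kernel of $\Pi_L$ in $L^2(Q)$, and put $M=C_0L^\kappa$. By (3), for $x,y\in\Omega$,
$$Q\big(\Gamma(x,\cdot)^2\big)=\Gamma(x,x)\le M,\qquad|\Gamma(x,y)|\le M.$$
Define the random polynomial $H=\frac1n\sum_i\varepsilon_i\rho(X_i)\Gamma(\cdot,X_i)$. If $Q|\pi|\le1$, then
$$\Big|\frac1n\sum_i\varepsilon_i\rho(X_i)\pi(X_i)\Big|=|Q(\pi H)|\le\sup_\Omega|H|\le2\max_{\mathcal A}|H|.$$
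Here $\mathcal A$ is a deterministic $cL^{-2}$-net of $\Omega$ with $|\mathcal A|\le CL^{2d}$, and the last step uses (F4).

Fix $x\in\mathcal A$. Since $\rho$ vanishes outside $\Omega$, the symmetric variable $\xi=\varepsilon_1\rho(X_1)\Gamma(x,X_1)$ satisfies $|\xi|\le BM$ and $\mathbb E\xi^2\le BM$. Apply (F7) with $\chi(s)=s_+$, and use $\cosh s\le1+s^2$ on $[-1,1]$. For $0<t\le n/(8BM)$ this gives
$$\mathbb Ee^{tD_1}\le\mathbb Ee^{8t\max_{\mathcal A}|H|}\le2|\mathcal A|\exp(64t^2BM/n).$$
Taking $t=\eta n/(384BM)$ yields
$$\mathbb P(D_1>\eta/3)\le2|\mathcal A|\exp\Big(-\frac{\eta^2n}{2304\,BM}\Big).$$
The same argument bounds $D_2$, using the test sample, the weight $1$ in place of $\rho$, and $\chi(s)=s$. ∎

### B.4 Proof of Proposition 5

**Item 1.** Fix $\eta\in(0,1]$ with $(1+\eta)B_0\le B$. Let $L=\lfloor c_1(N/\log N)^{1/\kappa}\rfloor$. For $c_1$ small enough, Lemma 4 fails with probability at most $1/N$. Otherwise its weights are admissible in (1), so $\|\hat\sigma\|^2\le L^{-L/4}$ by the first item of Lemma 2. Thus $\hat k\ge L$, and the second item bounds $I_\beta(\hat\sigma)$.

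**Item 2.** Apply Hoeffding's inequality to the last term of (2). Apply it also to the first term, conditionally on all covariates. Item 1 bounds the middle term.

**Item 3.** Repeat the construction of Section B.1 with $\varphi=f$ and $k=L$, using the $L^2$ version of (F3). By Lemma 3 on the cube, $\sup|\pi|\le CL^d$. For large $L$ we obtain a deterministic $u$ with
$$\|u\|_{\mathcal H}\le L^{L/16},\qquad\|f-u\|_{L^2([-R,R]^d)}\le CL^{-\beta}.$$
On the event of item 1,
$$\Big|\int f\,d\hat\sigma\Big|\le L^{-L/16}+B\,P_n|f-u|+Q_m|f-u|.$$
Both densities are bounded, so the right side has expectation $O(L^{-\beta})$. ∎

### B.5 Proof of Lemma 8

Put $t_*=\ell(Z_*)$ and
$$L=\Big\lceil2\sqrt{R/\gamma}\,\Big(\frac{R^2}2+J\log\frac{2R}\gamma+\log\big(2m(B+2)\big)\Big)\Big\rceil.$$
Consider the univariate polynomial of degree $D=L+J$,
$$p(t)=T_L\Big(1+\frac{t_*+\gamma-t}R\Big)\prod_{i:\ \ell(X_i)<t_*}\frac{t-\ell(X_i)}{2R}.$$
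It vanishes at the data values below $t_*$ and satisfies $|p|\le1$ on $[t_*+\gamma,R]$. By (F2),
$$p(t_*)\ge\tfrac12\Big(\frac\gamma{2R}\Big)^Je^{L\sqrt{\gamma/R}/2}\ge m(B+2)e^{R^2/2}.$$

Let $u(x)=p(\ell(x))e^{-|x|^2/2}$. The point $Z_*$ contributes at least $B+2$ in absolute value to $\int u\,d\hat\sigma$. All other points together contribute at most $B+1$. Hence $|\int u\,d\hat\sigma|\ge1$.

The sum of the absolute coefficients is at most $4$ for the argument of $T_L$, and at most $1$ for each factor of the product. For $p$ it is therefore at most $12^L$. By (F1), $\|u\|_{\mathcal H}^2\le144^LD!$, and so $\|\hat\sigma\|^2\ge(144D)^{-D}$.

For $k=\max(8D,144)$ we have $k^{k/4}\ge k^{2D}\ge(144D)^D$. Thus $\hat k\le k$. ∎

### B.6 Proof of Lemma 9

Let $U(x)=\int K(x,y)\,d\hat\sigma(y)$. At $\hat w$, the derivative of the objective in $w_i$ is $2U(X_i)/n$. Optimality gives
$$U(X_i)>0\ \Rightarrow\ \hat w_i=0,\qquad U(X_i)<0\ \Rightarrow\ \hat w_i=B. \tag{7}$$
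Define
$$F_0(x)=\int\sum_{j\le k}\frac{(x\cdot y)^j}{j!}\,e^{-|y|^2/2}\,d\hat\sigma(y)\ \in\Pi_k.$$
Taylor's formula and the inequality $|x||y|\le(|x|^2+|y|^2)/2$ give, for every $x$,
$$\big|U(x)-e^{-|x|^2/2}F_0(x)\big|\le(B+1)\frac{(R|x|)^{k+1}}{(k+1)!}. \tag{8}$$

We first bound $F_0$ from below. Since $k\ge\hat k$, we have $\int U\,d\hat\sigma=\|\hat\sigma\|^2\ge k^{-k/4}$. Some data point $x_0$ therefore satisfies $|U(x_0)|\ge k^{-k/4}/(B+1)$. As $R\le k^{1/8}$, the right side of (8) at $x_0$ is at most $(B+1)(ek^{-3/4})^{k+1}$. For large $k$ it follows that
$$|F_0(x_0)|\ge\frac{k^{-k/4}}{2(B+1)}.$$
Apply the growth bound of (F2) on a line through $x_0$ and the centre of $S$. It gives $|F_0(x_0)|\le(CR)^k\sup_S|F_0|$, and hence
$$M_0:=\sup_S|F_0|\ge C^{-k}k^{-3k/8}.$$

On $S$, (8) gives $|e^{|x|^2/2}U-F_0|\le C^kk^{-7k/8}$. These constants depend only on $S$ and $B$. With $F=F_0/M_0$ and $k\ge k_0$,
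$$\big|M_0^{-1}e^{|x|^2/2}U(x)-F(x)\big|\le C^{2k}k^{-k/2}\le\delta_k\qquad(x\in S).$$
Together with (7), this proves the two implications. Finally, (F5) gives $|E|\le4d|S|\delta_k^{1/k}=4d|S|k^{-1/4}$. ∎

### B.7 Proof of Lemma 10

Write $k=k_n$ and take $F$ and $E$ from Lemma 9. Choose the dyadic side $h\in(c_1/(2k),c_1/k]$, where $c_1$ is a small constant.

The polynomial $F^2-\delta_k^2$ is nonzero and has degree at most $2k$. By (F6), the cells that meet its zero set have total volume at most $|S|/4$ if $c_1$ is small enough. The cells contained in $E$ have total volume at most $|S|/4$ for large $n$. By connectedness, each remaining cell lies in $\{F>\delta_k\}$ or in $\{F<-\delta_k\}$. So in at least half of the cells the weights are all $0$ or all $B$.

For every cell, $B_0P\psi_A\ge Q\psi_A\ge ch^d$, and $nh^d/\log n\to\infty$. Chernoff's inequality and a union bound show that $P_n\psi_A/P\psi_A$ and $Q_m\psi_A/Q\psi_A$ tend to $1$ in probability, uniformly in $A$.

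In a cell with zero weights, $P_n(\hat w\psi_A)=0$. In a cell with weights $B$,
$$P_n(\hat w\psi_A)\ge\big(B/B_0-o_P(1)\big)\,Q\psi_A.$$
Since $B>B_0$, both cases give (4).

The bumps have disjoint supports, so
$$\varphi=ch^\beta\sum_A\operatorname{sign}\Big(\int\psi_A\,d\hat\sigma\Big)\psi_A$$
satisfies $\|\varphi\|_\beta\le1$ for small $c$. Summing (4) gives $\int\varphi\,d\hat\sigma\ge ch^\beta$. ∎

### B.8 Proof of Proposition 11

The upper bound is Proposition 5. For the lower bound we choose $\ell$ as follows.

- For a polytope, take $\ell$ minimized at a single vertex. The sections at small height $t$ have $(d-1)$-dimensional volume proportional to $t^{d-1}$.
- For a $C^2$ body, take the inward normal at a point farthest from the origin. The body lies between two balls tangent there, so the sections have volume of order $t^{(d-1)/2}$.

In both cases the height $\ell-\min_\Omega\ell$ has density of order $t^{\kappa/2-1}$ near zero, under $P$ and under $Q$.

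Put $t_n=n^{-2/\kappa}$ and fix $M\ge1$ and $\epsilon\in(0,1)$. For large $n$, the height of $Z_*$ exceeds $Mt_n$ with probability at most $\exp(-cM^{\kappa/2})$. The expected number of data points with height at most $(M+1)t_n$ is at most $C_M$. Among these points, the expected number of pairs whose heights differ by at most $\epsilon t_n$ is at most
$$C_Mn^2\,t_n^{\kappa/2}\,t_n^{\kappa/2-1}\,\epsilon t_n=C_M\epsilon.$$
Thus Lemma 8 applies with $J=O_P(1)$ and $1/\gamma=O_P(n^{2/\kappa})$, and
$$\hat k=O_P(n^{1/\kappa}\log n). \tag{9}$$
Now apply Lemma 10 with a cube $S\subset\Omega$, a constant $R_n$, and $k_n=\lceil n^{1/\kappa}\log^2n\rceil$. The condition $k_n^d\log n=o(n)$ holds because $\kappa>d$. ∎

### B.9 Proof of Proposition 12

With probability tending to one the data lie in the ball of radius $R_n=2\sqrt{\log n}$. Take $\ell(x)=x_1$ and let $G$ be its distribution function.

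The values of $G\circ\ell$ at the data points are i.i.d. uniform. Therefore $G(\ell(Z_*))=O_P(1/n)$ and $J=O_P(1)$. The distance from $G(\ell(Z_*))$ to the nearest other value has inverse $O_P(n)$. In both examples $G'\le C_M(\log n)^2/n$ on $\{G\le M/n\}$. We can thus take $1/\gamma=O_P(\log^2n)$.

Lemma 8 gives $\hat k=O_P((\log n)^{9/4})$. Lemma 10 then applies with $k_n=\lceil\log^5n\rceil$ and $S=[1/2,1]^d$, which proves the first claim.

For the second claim, let $\mathcal D_j$ be the dyadic partition of $S$ at level $j$. With signs independent of the data, put
$$f=\frac12+c_0\sum_{j\ge1}j^{-2}2^{-j\beta}\sum_{A\in\mathcal D_j}\varepsilon_A\psi_A.$$
For small $c_0$, every choice of signs gives a function in $C^\beta$ with values in $[0,1]$.

Let $j\asymp\log\log n$ be the level used in Lemma 10. Condition on the covariates and on the signs at all other levels. The weights do not depend on the labels, so
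$$\hat\theta-\theta=t+\sum_{A\in\mathcal D_j}\varepsilon_Ab_A,\qquad b_A=c_0j^{-2}2^{-j\beta}\big(P_n(\hat w\psi_A)-Q\psi_A\big),$$
where $t$ and the $b_A$ are fixed by the conditioning. By (4), with probability tending to one, at least half of the $|b_A|$ exceed $b=(\log n)^{-5(\beta+d)-1}$.

By (F9), $\mathbb P(|\hat\theta-\theta|<b)\to0$ under the joint law of signs and data. The conditional probability given the signs thus tends to zero in $L^1$, and almost surely along a subsequence. Any choice of signs in this almost sure event gives the required $f$. ∎

### B.10 Proof of Proposition 13

**Items 1 and 2.** Let $S$ be a cube containing $\Omega$, and let $k=\lceil n^{1/\kappa}\log^2n\rceil$. By (9), Lemma 9 applies with probability tending to one. The proportion of weights in $(0,B)$ is then at most $P_n\{F^2-\delta_k^2\le0\}$. By (F8) for $\Pi_{2k}$, this is at most
$$P(E)+O_P\big(\sqrt{k^d/n}\big)\le Ck^{-1/4}+o_P(1)=o_P(1). \tag{10}$$

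For bounded Lipschitz $\varphi$, Proposition 5 gives $P_n(\hat w\varphi)\to Q\varphi$. This extends to bounded measurable $\varphi$ by approximation in $L^1(P)$, because $\hat w\le B$ and $\rho\le B$. The case $\varphi=1$, together with (10), proves item 1.

By (10) again, $P_n|\hat w^2-B\hat w|\to0$, so $P_n(\hat w^2\varphi)\to B\,Q\varphi$. The limit of $P_n(\hat w-\rho)^2$ follows by expanding the square and using $P\rho^2=Q\rho$.

**Item 3.** Multiply (2) by $\sqrt n$. The middle term is $o_P(1)$ by Proposition 5.

Given all covariates, the first term is a sum of independent centred variables bounded by $B/\sqrt n$. Its variance is $P_n(\hat w^2v)\to B\,Qv$. Its conditional characteristic function therefore converges in probability to that of $\mathcal N(0,B\,Qv)$.

The last term is a function of the covariates and converges in law to $\mathcal N(0,\tau\operatorname{Var}_Qf)$. Multiplying the characteristic functions under the conditional expectation gives the result. ∎

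### B.11 Proof of Proposition 15

Fix $\eta\in(0,1]$ with $(1+\eta)B_0\le B$, and let $L=\lceil n^a\rceil$. Since $a\kappa<1$, Lemmas 4 and 2 give, with probability tending to one, admissible weights $w\le(1+\eta)\rho$ with $\|\sigma_w\|^2\le L^{-L/4}=o(\lambda)$. Comparing the penalized objectives at $w^\lambda$ and $w$ gives
$$P_n(w^\lambda)^2\le(1+\eta)^2P_n\rho^2+o(1),\qquad\|\sigma_{w^\lambda}\|^2\le(B^2+1)\lambda.$$
For large $n$ the last bound is at most $k^{-k/4}$ with $k=n^a/\log n$. Lemma 2 then gives $I_\beta(\sigma_{w^\lambda})\le C(n^{-a}\log n)^\beta$ for every $\beta>0$.

As in Section B.10, it follows that $P_n(w^\lambda\rho)\to Q\rho=P\rho^2$. Hence
$$P_n(w^\lambda-\rho)^2\le\big((1+\eta)^2-1\big)P\rho^2+o_P(1).$$
Since $\eta$ is arbitrarily small, the first claim holds. Consequently $P_n((w^\lambda)^2v)\to Q(\rho v)$. When $a\beta>1/2$ the imbalance is $o_P(n^{-1/2})$, and the proof of the central limit theorem in Section B.10 applies. ∎

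### B.12 Proof of Proposition 16

Up to a positive constant, the new objective is
$$\mathcal E(\sigma)=\int_0^\infty G_t(\sigma)\,t^{\alpha-1}e^{-b^2t}\,dt,$$
with $G_t$ as in Section B.1. For $\alpha>0$ this is the Gamma integral. For $-1<\alpha<0$ it follows from $\sigma(\mathbb R^d)=0$ and the identity
$$(b^2+s)^{-\alpha}-b^{-2\alpha}=c_\alpha\int_0^\infty(1-e^{-ts})\,t^{\alpha-1}e^{-b^2t}\,dt,\qquad c_\alpha>0.$$

Take $L$ and the moment-matching weights $w$ from Section B.4. They satisfy $P_nw=1$, so they are admissible in both cases. Put $t_0=(L+1)/(4e^2R^2)$. By (5), $G_t(\sigma_w)\le Ce^{-L}t/t_0$ for $t\le t_0$, and $G_t(\sigma_w)\le C$ for all $t$. Therefore
$$\mathcal E(\hat\sigma)\le\mathcal E(\sigma_w)\le Ce^{-cL}.$$

With $\mathcal F$ denoting the Fourier transform,
$$G_t(\sigma)=(4\pi t)^{-d/2}\int|\mathcal F\sigma(\xi)|^2e^{-|\xi|^2/(4t)}d\xi.$$
For $\Lambda\ge1$, keep only $t\in[\Lambda,2\Lambda]$ and $|\xi|\le\Lambda$ in $\mathcal E$. This gives
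$$\int_{|\xi|\le\Lambda}|\mathcal F\hat\sigma|^2\le Ce^{C\Lambda}\,\mathcal E(\hat\sigma),$$
which is at most $Ce^{-cL}$ when $\Lambda=c_2L$ with $c_2$ small.

Let $\|\varphi\|_\beta\le1$, and multiply it by a fixed smooth cutoff equal to one on $\{|x|\le R\}$. Convolve the result at scale $1/\Lambda$ with a Schwartz function whose Fourier transform is supported in the unit ball and equals one near zero. We obtain $u$ with spectrum in $\{|\xi|\le\Lambda\}$, with $\|u\|_{L^2}\le C$, and with $|\varphi-u|\le C\Lambda^{-\beta}$ on $\{|x|\le R\}$. By the Cauchy–Schwarz inequality in frequency,
$$\Big|\int\varphi\,d\hat\sigma\Big|\le C\Lambda^{-\beta}+Ce^{-cL}\le CL^{-\beta}.$$
The bound on $|\hat\theta-\theta|$ follows from (2), as in Section B.4. ∎
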